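# Optimal Intervals from Level Sets: A Short Proof of Linear Time Interval Scoring for DNA Copy Number Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gains and losses of DNA can be located by maximizing the score $\varphi(I)=\sum_{i\in I}w_i/\sqrt{|I|}$ over the intervals of a vector of $n$ probe signals. Lipson *et al.* (2006) proved that a nonnegative optimum can be approximated in $O(n\epsilon^{-2})$ arithmetic steps, within a factor that tends to 1 as $\epsilon\to0$. We give a short, self-contained proof that the exact optimum can be found in $O(n)$ steps, a stronger statement previously derived from constrained Minkowski sums. Define the height of a probe as the smaller of two numbers: the best average of an interval ending there, and the best average of an interval starting there. Completing a square shows that, when the optimum is positive, every optimal interval is a maximal run of probes whose heights exceed some level. There are at most $n$ such runs, and one elementary merging routine computes both the heights and the runs. We also verify the guarantee of the original approximation algorithm in a few lines, with explicit rounding and a slightly better constant.

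**Key words:** copy number, interval scores, maximal averages, optimization, linear time.

## 1. INTRODUCTION

Tumor cells often carry too many or too few copies of chromosomal segments. In an array CGH experiment, such a segment appears as a stretch of neighboring probes whose signals are shifted in a common direction. A natural measure of the shift is the sum of the signals divided by the square root of their number, since under independent standard normal noise this score has the same distribution at every length. A chromosome with $n$ probes has quadratically many intervals, and one would like to reach the best score, Opt, without examining them all.

Lipson *et al.* (2006) give a linear time approximation scheme for this problem. Their main theorem says that, for $0<\epsilon\le1/5$, an interval with score at least $\mathrm{Opt}/\alpha(\epsilon)$ can be found in $O(n\epsilon^{-2})$ steps, where

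$$\alpha(\epsilon)=\Big(1-\sqrt{2\epsilon(2+\epsilon)}\Big)^{-1}.\tag{1}$$

The assumption $\mathrm{Opt}\ge0$ is implicit and necessary, since otherwise $\mathrm{Opt}/\alpha(\epsilon)>\mathrm{Opt}$. Their proof constructs a geometric family of intervals, shows that every interval is nearly filled by a member of the family, bounds the resulting loss, and counts the family. A separate argument, occupying an appendix, bounds the number of optimal intervals by $n$.

Exact algorithms are also known. Bernholt and Hofmeister (2006) treat quasiconvex functions of the length and sum of an interval, and Bernholt *et al.* (2009) maximize such functions in linear time. The latter work is the closest to this note. It represents the length–sum pairs as a constrained Minkowski sum, matches the vertices of two evolving convex hulls, and proves that points deleted along the way cannot contribute later vertices (see also the account in Huang *et al.* [2018]). It covers more scores than we do, and the exact linear time bound is due to it.

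Our other ingredients have precedents as well. Subtracting a constant from all signals, as we do in Lemma 1, is the supporting line form of the convexity used by Bernholt *et al.* Sakai (2024) studies maximum sums under such offsets, and Gazith *et al.* (2026) use a few calibrated offsets as a surrogate for $\varphi$. One-sided maximal averages go back to Hardy and Littlewood (1930), and Tatti (2013) compares extreme averages on the two sides of a boundary to prune segmentations. Our merging routine is the pooling of adjacent violators (Ayer *et al.*, 1955). Its two uses below amount to the right-skew decomposition of Lin *et al.* (2002) and the usual stack construction of a Cartesian tree (Gabow *et al.*, 1984).

The contribution of this note is to describe optimal intervals by the level sets of a single vector, the minimum of the two one-sided maximal averages. We are not aware of an earlier statement of this description. It removes the need for scales, covering and error estimates in the approximation argument, and for Minkowski sums, hull matching and the deletion lemma in the exact one. It also makes the bound on the number of optimal intervals immediate.

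Section 2 proves the description. Section 3 turns it into an algorithm, which proves the main theorem with factor 1 and time $O(n)$. Theorems 2 and 3 of Lipson *et al.* assert in addition that their particular family attains the factor (1). Section 4 proves this too, by a shortened form of their own argument. No proof below relies on a cited result.

## 2. INTERVAL SCORES AND HEIGHTS

In this section, we attach one candidate interval to each probe and show that, when the optimum is positive, every optimal interval is a candidate.

### 2.1. Definitions

Let $W=(w_1,\ldots,w_n)$ be a real vector. An interval is a nonempty set of consecutive positions in $[1,n]$. Write

$$sum(I)=\sum_{i\in I}w_i,\qquad avg(I)=\frac{sum(I)}{|I|},\qquad \varphi(I)=\frac{sum(I)}{\sqrt{|I|}},\qquad \mathrm{Opt}=\max_I\varphi(I).$$

As in Lipson *et al.* (2006), an arithmetic operation or comparison counts as one step. Once the prefix sums are stored, the sum, average and score of any interval take $O(1)$ steps.

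For each position $k$, define

$$\ell_k=\max_{i\le k}avg([i,k]),\qquad r_k=\max_{j\ge k}avg([k,j]),\qquad h_k=\min(\ell_k,r_k).$$

We call $h_k$ the *height* of $k$. The *candidate* $C_k$ is the longest interval containing $k$ on which all heights are at least $h_k$.

### 2.2. Optimal intervals are candidates

**Lemma 1.** *If $\mathrm{Opt}>0$, every optimal interval is one of $C_1,\ldots,C_n$.*

**Proof.** Let $I=[a,b]$ be optimal. Put $m=|I|$ and $c=avg(I)/2>0$, so that $\mathrm{Opt}=2c\sqrt m$. If $K$ is an interval or the empty set, and $|K|\ne m$, then

$$sum(K)-c|K|\ \le\ 2c\sqrt{m|K|}-c|K|\ =\ cm-c\big(\sqrt m-\sqrt{|K|}\big)^2\ <\ cm\ =\ sum(I)-c|I|.$$

So shortening or lengthening $I$ strictly lowers the total of the numbers $w_i-c$. Hence every prefix and every suffix of $I$ has average above $c$, and every interval ending at $a-1$ or starting at $b+1$ has average below $c$.

The first fact, applied to $[a,k]$ and $[k,b]$, gives $h_k>c$ for all $k\in I$. The second gives $h_{a-1}<c$ and $h_{b+1}<c$, whenever these positions exist. Therefore $I=C_k$ for a position $k$ of least height in $I$. ■

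**Corollary 1.** *If $\mathrm{Opt}>0$, there are at most $n$ optimal intervals.*

This is the bound for $\varphi$ proved in Appendix A of Lipson *et al.* (2006), where the optimum is also assumed positive.

## 3. COMPUTING AN OPTIMAL INTERVAL

It remains to compute the heights and the candidates. The same routine does both.

### 3.1. Pooling adjacent blocks

**Algorithm 1.** Pooling

**Input:** A real function $g$ on intervals.
**Output:** Intervals $B_1,\ldots,B_n$.

> start with an empty list of blocks
> **for** $k=1$ to $n$ **do**
> &emsp;append the block $[k,k]$
> &emsp;**while** the list ends in two blocks $A,B$ with $g(A)\ge g(B)$ **do** replace them by $A\cup B$
> &emsp;$B_k=$ the last block

After round $k$, the blocks partition $[1,k]$ and their $g$-values strictly increase from left to right.

**Lemma 2.** *(a) If $g=avg$, then $avg(B_k)=\ell_k$.*

*(b) If $g([x,y])=h_y$, then $B_k=C_k\cap[1,k]$.*

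**Proof.** (a) We claim that each suffix of a block has average at most that of the block. Equivalently, each prefix has average at least that of the block. This holds for singletons. When $A$ and $B$ are merged, their union has an average $\mu$ with $avg(A)\ge\mu\ge avg(B)$. A proper suffix of the union is either a suffix of $B$, or is obtained by deleting a prefix of $A$, whose average is at least $\mu$. In both cases its average is at most $\mu$, which proves the claim.

After round $k$, any interval ending at $k$ consists of a suffix of one block followed by zero or more whole blocks. Each of these pieces has average at most $avg(B_k)$. Since $B_k$ itself ends at $k$, we get $\ell_k=avg(B_k)$.

(b) The least height in each block occurs at its right end, as the merging rule preserves this property. So all heights in $B_k$ are at least $h_k$. The position just before $B_k$, if there is one, ends the preceding block and thus has height below $h_k$. ■

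### 3.2. The exact algorithm

By symmetry, pooling from right to left yields $r_k$ in case (a), and $C_k\cap[k,n]$ in case (b).

**Algorithm 2.** Optimal Interval

**Input:** A real vector $W$.
**Output:** An interval with score Opt.

> **if** no entry is positive **then return** the singleton of a largest entry
> compute the prefix sums of $W$
> pool by averages in both directions, obtaining all $\ell_k$, $r_k$ and $h_k$
> pool by heights in both directions, obtaining all $C_k$
> **return** a candidate $C_k$ of largest score

If the largest entry $w_{\max}$ is not positive, then $\varphi(I)\le w_{\max}\sqrt{|I|}\le w_{\max}$ for every $I$, so the first line is correct. Otherwise $\mathrm{Opt}>0$ and Lemma 1 applies.

**Complexity.** Blocks are stored by their endpoints. Each of the four pooling passes appends $n$ blocks and therefore performs fewer than $n$ merges, at $O(1)$ steps each. Finally, $n$ candidates are scored. We have proved the following.

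**Theorem 1.** *For every real vector of length $n$, Algorithm 2 finds an optimal interval in $O(n)$ steps. In particular, if $\mathrm{Opt}\ge0$ and $0<\epsilon\le1/5$, it finds an interval with score at least $\mathrm{Opt}/\alpha(\epsilon)$ within $O(n\epsilon^{-2})$ steps.*

### 3.3. An example

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $w_k$ | −2 | 4 | −1 | 4 | −3 | 2 |
| $\ell_k$ | −2 | 4 | 3/2 | 4 | 1 | 2 |
| $r_k$ | 5/4 | 4 | 3/2 | 4 | −1/2 | 2 |
| $h_k$ | −2 | 4 | 3/2 | 4 | −1/2 | 2 |
| $C_k$ | [1,6] | [2,2] | [2,4] | [4,4] | [2,6] | [6,6] |

The optimal interval is $C_3=[2,4]$, with score $7/\sqrt3$. It contains a negative signal, but it is a maximal run of heights above $c=7/6$.

## 4. THE GEOMETRIC FAMILY

This section, which is not needed for Theorem 1, treats the specific algorithm of Lipson *et al.* (2006). The family and the three-part split in (2) are theirs. We choose the scale directly, which replaces their covering lemma, and obtain a slightly better constant.

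### 4.1. A single vector

Fix $0<\epsilon\le1/5$. For each $k=(1+\epsilon)^j\le n$, with $j=0,1,\ldots$, the family has intervals of length $k$ placed $\epsilon k$ apart. The original definition leaves rounding unspecified. We round starting points down and lengths up, so that $\mathcal I$ consists of the intervals

$$\big[\lfloor x\rfloor+1,\ \lfloor x\rfloor+\lceil k\rceil\big],\qquad x=0,\ \epsilon k,\ 2\epsilon k,\ \ldots,$$

that lie in $[1,n]$. Taking $k=1$ gives all singletons. The algorithm scores every member of $\mathcal I$ and returns the best. Call its score $M$, and assume $\mathrm{Opt}\ge0$. Then some entry is nonnegative, so $M\ge0$.

Let $I=[a+1,a+m]$ be optimal. If $m=1$, then $M=\mathrm{Opt}$. Otherwise, choose the scale $k$ with $(1+\epsilon)k\le m<(1+\epsilon)^2k$, and let $x$ be the least multiple of $\epsilon k$ with $x\ge a$. Since $x+k\le a+m$, the corresponding $J\in\mathcal I$ lies in $I$. Also $|J|\ge m(1+\epsilon)^{-2}\ge(1-2\epsilon)m$. The two possibly empty parts $A,B$ of $I$ on either side of $J$ thus satisfy $\sqrt{|A|}+\sqrt{|B|}\le\sqrt{2(|A|+|B|)}\le2\sqrt{\epsilon m}$, and

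$$\mathrm{Opt}\sqrt m=sum(J)+sum(A)+sum(B)\le M\sqrt m+2\,\mathrm{Opt}\sqrt{\epsilon m}.\tag{2}$$

**Complexity.** Scale $k$ uses at most $n/(\epsilon k)+1\le2n/(\epsilon k)$ values of $x$. The total over all scales is at most $2(1+\epsilon)n\epsilon^{-2}$.

Dividing (2) by $\sqrt m$ and noting that $4\epsilon\le2\epsilon(2+\epsilon)$, we obtain the following.

**Theorem 2.** *If $\mathrm{Opt}\ge0$ and $0<\epsilon\le1/5$, scanning $\mathcal I$ takes $O(n\epsilon^{-2})$ steps and returns an interval with score at least $(1-2\sqrt\epsilon)\,\mathrm{Opt}\ge\mathrm{Opt}/\alpha(\epsilon)$.*

### 4.2. Subsets of samples

In class discovery, the input is a matrix $(w_{s,i})$ over a set $S$ of at least two samples. One maximizes $\sum_{s\in T,\,i\in I}w_{s,i}/\sqrt{|T||I|}$ over intervals $I$ and nonempty subsets $T\subseteq S$.

Suppose the optimum is nonnegative and is attained with the subset $T$. Apply Theorem 2 to the vector $w_i=\sum_{s\in T}w_{s,i}/\sqrt{|T|}$. It shows that some pair $(J,T)$ with $J\in\mathcal I$ scores at least $1-2\sqrt\epsilon$ times the optimum. The family $\mathcal I$ does not depend on $T$, so it suffices to find the best subset for each $J\in\mathcal I$. As Lipson *et al.* observe, the best subset of a given size consists of the samples with the largest sums over $J$, so one sort handles all sizes. This recovers their class discovery guarantee, in $O(n\epsilon^{-2}|S|\log|S|)$ steps.

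## REFERENCES

Ayer, M., Brunk, H.D., Ewing, G.M., Reid, W.T., and Silverman, E. 1955. An empirical distribution function for sampling with incomplete information. *Ann. Math. Statist.* 26(4), 641–647.

Bernholt, T., Eisenbrand, F., and Hofmeister, T. 2009. Constrained Minkowski sums: A geometric framework for solving interval problems in computational biology efficiently. *Discrete Comput. Geom.* 42(1), 22–36.

Bernholt, T., and Hofmeister, T. 2006. An algorithm for a generalized maximum subsequence problem. *Proc. LATIN 2006*, LNCS 3887, 178–189.

Gabow, H.N., Bentley, J.L., and Tarjan, R.E. 1984. Scaling and related techniques for geometry problems. *Proc. 16th ACM Symp. on Theory of Computing*, 135–143.

Gazith, D., Kumar, P., Assaf, E., and Zackay, B. 2026. Kadane's algorithm for fast boxcar pulse detection. arXiv:2612.48271.

Hardy, G.H., and Littlewood, J.E. 1930. A maximal theorem with function-theoretic applications. *Acta Math.* 54, 81–116.

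Huang, C., Li, H., Cheng, L., and Peng, W. 2018. A linear time algorithm for multiscale quantile simulation. arXiv:1804.10889.

Lin, Y.-L., Jiang, T., and Chao, K.-M. 2002. Efficient algorithms for locating the length-constrained heaviest segments with applications to biomolecular sequence analysis. *J. Comput. Syst. Sci.* 65, 570–586.

Lipson, D., Aumann, Y., Ben-Dor, A., Linial, N., and Yakhini, Z. 2006. Efficient calculation of interval scores for DNA copy number data analysis. *J. Comput. Biol.* 13(2), 215–228.

Sakai, Y. 2024. A data structure for the maximum-sum segment problem with offsets. *Proc. CPM 2024*, LIPIcs 296, 26:1–26:15.

Tatti, N. 2013. Fast sequence segmentation using log-linear models. *Data Min. Knowl. Discov.* 27(3), 421–441. arXiv:1902.03285.
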